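# A Short Proof for Constrained Heterogeneous Two-facility Location Games with Max-variant Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two different facilities are to be built at two sites from a given multiset on the real line. Agents have private locations and public preferences, and each pays her distance to the farthest facility she wants. Zhao, Liu, Fang and Nong gave deterministic group strategyproof mechanisms with approximation ratios $2n+1$ for the sum cost and $9$ for the maximum cost. They also showed that $3$ is the best ratio for either objective when everyone wants both facilities.

We give short, self-contained proofs of these theorems, with ties broken by an arbitrary fixed order. One inequality replaces both analyses for general preferences and yields $2n-1$ and $5$ for the same mechanisms. The exchange behind it also leads to a group strategyproof mechanism that is simultaneously $7$-approximate for the sum cost and $5$-approximate for the maximum cost. The constant $7$ improves the bound $11$ of Lotfi and Voudouris and matches a known lower bound for deterministic strategyproof mechanisms.

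**Keywords:** Mechanism design · Facility location · Group strategyproof · Serial dictatorship

## 1 Introduction

In a constrained heterogeneous facility location game, a planner asks agents where they live and then assigns two facilities to two of the permitted sites. Under the Max-variant cost, an agent who needs both facilities is charged for the more distant one. The planner wants a small sum or maximum of the costs, and wants no coalition to profit from false reports.

Zhao et al. [10] introduced this game on the line. They treated a *compulsory setting*, in which all agents want both facilities, and a general *optional setting*, in which an agent may want just one. Their optional-setting theorems come at the end of a long chain. It consists of two lemmas on optimal solutions, the compulsory-setting bounds, two one-facility theorems from other papers, and a case analysis for each objective.

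This chain can be avoided by estimating the displacement of the facilities. In each mechanism of [10], at most two agents, the *leaders*, choose the sites. We show that every wanted facility lands within $2\Lambda$ of its optimal site, where $\Lambda$ is the leaders' total cost in the optimum. Hence nobody loses more than $2\Lambda$. Summing over the agents gives one theorem, and taking the maximum gives the other.

### 1.1 Our Contribution

We prove all six theorems of [10], for the same mechanisms and under the same numbers. Throughout, agents lie on the line, preferences are public and mechanisms are deterministic. Ties follow a fixed order; Section 2 shows that the incentive claims need some such convention.

In Section 3, we treat the compulsory setting. Group strategyproofness follows from the monotonicity of one function, and no description of the optimal solutions is needed. The lower-bound construction and the median estimate used there are known, and we include their proofs.

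In Section 4, we give the main simplification. Theorems 5 and 6 follow from Lemmas 1 and 3 alone, with $2n-1$ and $5$ in place of $2n+1$ and $9$. This also fills a small gap. When nobody wants both facilities, the sum-cost argument in the arXiv version of [10] gives $15$, which is at most $2n+1$ only for $n\ge7$.

In Section 4.3, which the preceding results do not use, we obtain ratios $7$ for the sum cost and $5$ for the maximum cost with one group strategyproof mechanism.

### 1.2 Related Work

Moulin [6] studied order-statistic rules for single-peaked preferences, and Saporiti & Tohmé [8] proved that the median rule is group strategyproof for single-crossing preferences. Lemma 1 is a version of this classical argument. Procaccia & Tennenholtz [7] began the study of approximation ratios for such rules. For one facility with restricted sites, the ratio $3$ is due to Feldman et al. [1] for the sum cost and Tang et al. [9] for the maximum cost. Gruszecki & Anshelevich [2] extended the sum-cost bound to any number of facilities wanted by all agents.

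Kanellopoulos et al. [4] considered the Sum-variant, where an agent pays her total distance to the facilities she wants. On the line they obtained ratios $7$ for the sum cost and $3$ for the maximum cost. Kanellopoulos & Voudouris [3] showed that this $7$ is optimal, and proved tight Sum-variant bounds of $2n-1$ and $5$ in general metric spaces.

The closest work is that of Lotfi & Voudouris [5]. For the Max-variant, their Conditional-Median mechanism is strategyproof with ratios $11$ and $5$. Their sum-cost proof has three cases, splits agents by the facility that determines their cost, and passes to worst-case instances. The maximum cost receives a separate case analysis. Lemma 3 uses none of these steps, serves both objectives, and applies to the original mechanisms of [10].

We borrow three things from this literature:

1. If the first facility takes the optimal site of the second, then its own optimal site is free. This observation appears in [10], [5] and [3].
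2. Lemma 2 is the median estimate in inequalities (1) and (9) of [5], stated for an arbitrary comparison solution.
3. The first branch of Mechanism 5 is that of Conditional-Median. Our accounting for it resembles the Sum-variant calculation in [3, Lemma 3.6]. The second branch differs from theirs.

## 2 Model

Each agent $i\in N=\{1,\dots,n\}$ has a private location $x_i\in\mathbb R$ and a public nonempty set $p_i\subseteq\{F_1,F_2\}$ of facilities that she wants. The *classes* $N_1$, $N_2$ and $N_{1,2}$ consist of the agents who want only $F_1$, only $F_2$, and both.

The *sites* are the elements $a_1\le\dots\le a_m$ of a multiset $A$, with $m\ge2$. Copies of a point count as different sites. A *solution* $\mathbf y=(y_1,y_2)$ puts $F_1$ and $F_2$ at different sites.

**Individual and Social Objectives.** Agent $i$ pays
$$c_i(\mathbf y)=\max_{F_j\in p_i}|x_i-y_j|.$$
The *sum cost* is $\sum_i c_i(\mathbf y)$ and the *maximum cost* is $\max_i c_i(\mathbf y)$.

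**Definition 1.** A *mechanism* selects a solution from the reported locations and the public data. It is *group strategyproof* if no nonempty coalition can strictly lower the true cost of all its members by misreporting. It is *strategyproof* if no single agent can do so.

**Definition 2.** The *approximation ratio* of a mechanism for an objective is the least $\rho$ such that, on every instance, its output has value at most $\rho$ times the optimum.

**Rankings and Ties.** Let $AP=\{(a_k,a_{k+1}):1\le k<m\}$. For a site or pair of sites $Y$, let $d(Y,t)$ be the distance from a point $t$ to the farthest site of $Y$. The point $t$ *ranks* the sites, and separately the pairs in $AP$, by increasing $d(\cdot,t)$. Ties follow an arbitrary order fixed in advance.

The top pair is the *peak* of $t$. It minimizes $d(\cdot,t)$ over all solutions, because for $k<l$ the site $a_{k+1}$ lies between $a_k$ and $a_l$.

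A fixed order is our reading of the deterministic tie-breaking in [10], since ties cannot depend freely on the reports. For example, take $A=\{0,0,1\}$ and agents at $0,2,3$ who want both facilities. A median rule could then choose $(0,1)$ at median $2$ and $(0,0)$ at median $3$, and the first agent would gain by reporting $3$. Our upper bounds on cost hold however ties are broken.

**Notations.** We write $\mathbf y$ for the output, $\mathbf y^*$ for an optimum of the objective under discussion, and $OPT$ for its value. Put $c_i=c_i(\mathbf y)$ and $c_i^*=c_i(\mathbf y^*)$, and let $c(G)$ and $c^*(G)$ be their sums over $G\subseteq N$.

For nonempty $G$, let $\mathrm{lt}(G)$ be its smallest location and $\mathrm{med}(G)$ its lower median; the upper median works equally well. A median minimizes the total distance to $G$, and at least half of $G$ lies weakly on each side of it.

## 3 Compulsory Setting

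The theorems of this section assume $N=N_{1,2}$. The two lemmas hold for arbitrary preferences.

**Lemma 1.** *Let $t$ be the $k$th smallest location in a fixed set $G$ of agents, and suppose that misreports by a coalition $S$ change it to $t'\ne t$. Then there is an agent $i\in S\cap G$ such that $d(Y,x_i)\le d(Y',x_i)$ whenever $t$ ranks $Y$ above $Y'$ and $t'$ ranks $Y'$ above $Y$.*

In the compulsory setting, take $Y$ and $Y'$ to be the old and new outputs. The lemma then shows that choosing the peak of a fixed order statistic is group strategyproof.

### 3.1 Sum Cost

**Lemma 2.** *Let $G$ be a nonempty set of agents who want a common facility, and let $\mathbf z$ be a solution. Suppose that each agent of $G$ would weakly prefer $\mathbf y$ to $\mathbf z$ if she were located at $\mathrm{med}(G)$. Then*
$$c(G)\le\sum_{i\in G}c_i(\mathbf z)+2c^*(G).$$

**Theorem 1.** *In the compulsory setting, no deterministic strategyproof mechanism has a sum-cost ratio below $3$.*

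*Mechanism 1* [10]. Choose the peak of $\mathrm{med}(N)$.

**Theorem 2.** *In the compulsory setting, Mechanism 1 is group strategyproof, and its sum-cost ratio is $3$.*

### 3.2 Maximum Cost

**Theorem 3.** *In the compulsory setting, no deterministic strategyproof mechanism has a maximum-cost ratio below $3$.*

*Mechanism 2* [10]. Choose the peak of $\mathrm{lt}(N)$.

**Theorem 4.** *In the compulsory setting, Mechanism 2 is group strategyproof, and its maximum-cost ratio is $3$.*

## 4 Optional Setting

Preferences are now arbitrary. A *leader* of a set of agents is its $k$th member from the left, where $k$ depends only on public data. A *serial mechanism* selects a nonempty class from the public data and proceeds as follows.

1. The leader $u$ of that class places the facilities she wants. She uses her top site if she wants one, and her peak if she wants both.
2. If a wanted facility remains, the leader $v$ of the agents who want it places it at her top free site.

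A facility wanted by nobody is placed last, at any free site.

Let $\Lambda=c_u^*+c_v^*$ if Step 2 occurs, and $\Lambda=c_u^*$ otherwise. Note that $u\ne v$, since $u$ does not want the facility placed in Step 2.

**Lemma 3.** *Every serial mechanism is group strategyproof. Its output satisfies $c_u\le c_u^*$ and*
$$c_i\le c_i^*+2\Lambda\qquad\text{for all } i\in N.$$

### 4.1 Sum Cost

*Mechanism 3* [10]. Run the serial mechanism with median leaders. Start with $N_{1,2}$ if it is nonempty. Otherwise start with the larger of $N_1$ and $N_2$, taking $N_1$ if their sizes agree.

**Theorem 5.** *Mechanism 3 is group strategyproof, and its sum-cost ratio is at most $2n-1$.*

### 4.2 Maximum Cost

*Mechanism 4* [10]. Run the serial mechanism with leftmost leaders, starting with the first nonempty class among $N_{1,2},N_1,N_2$.

**Theorem 6.** *Mechanism 4, like every serial mechanism, is group strategyproof with maximum-cost ratio at most $5$.*

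### 4.3 Both Objectives

Mechanism 3 may let a very small class decide for everyone. A constant sum-cost ratio is obtained by giving the first choice to a large group. Write $n_1,n_2,n_{1,2}$ for the class sizes, and name the facilities so that $n_1\ge n_2$.

*Mechanism 5.*

- If $n_{1,2}\le n_1$, run the serial mechanism with median leaders, starting with $N_1$.
- If $n_{1,2}>n_1$, put $F_1$ at the first site and $F_2$ at the second site in the ranking of $\mathrm{med}(N_1\cup N_{1,2})$.

In the second branch, Conditional-Median uses $\mathrm{med}(N_{1,2})$ instead.

**Theorem 7.** *Mechanism 5 is group strategyproof. Its ratio is at most $7$ for the sum cost and at most $5$ for the maximum cost.*

The following result is quoted only to show that $7$ is best possible.

**Proposition 1** ([3, Theorem 3.2 and its proof]). *For the Sum-variant on the line, no deterministic strategyproof mechanism has a sum-cost ratio below $7$, even on instances where each agent wants exactly one facility.*

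On those instances the two variants coincide, so the lower bound applies here.

## 5 Conclusion

For two facilities on the line with public preferences and fixed tie-breaking, both optional-setting theorems of Zhao et al. follow from one bound on the displacement of the facilities. The same exchange, together with a different median, gives the optimal deterministic sum-cost ratio $7$.

We do not claim that $5$ is optimal for the maximum cost. It would be interesting to know how small that ratio can be while the sum-cost ratio stays at $7$. Another question is how the displacement bound behaves with more than two facilities.

## References

1. Feldman, M., Fiat, A., Golomb, I.: On voting and facility location. In: EC 2016, pp. 269–286 (2016)
2. Gruszecki, Y., Anshelevich, E.: Strategyproof facility location and committee selection with mixed max and sum agent types. arXiv:2606.26074 (2026)
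3. Kanellopoulos, P., Voudouris, A.A.: Truthful two-facility location with candidate locations in metric spaces. arXiv:2610.18006 (2026)
4. Kanellopoulos, P., Voudouris, A.A., Zhang, R.: Truthful two-facility location with candidate locations. arXiv:2305.07525. Bounds quoted as reported in [3]
5. Lotfi, M., Voudouris, A.A.: On truthful constrained heterogeneous facility location with max-variant cost. Operations Research Letters 52, 107060 (2024). Equation numbers refer to arXiv:2309.05379
6. Moulin, H.: On strategy-proofness and single peakedness. Public Choice 35, 437–455 (1980)
7. Procaccia, A.D., Tennenholtz, M.: Approximate mechanism design without money. ACM Transactions on Economics and Computation 1(4), 18 (2013)
8. Saporiti, A., Tohmé, F.: Single-crossing, strategic voting and the median choice rule. Social Choice and Welfare 26 (2006)
9. Tang, Z., Wang, C., Zhang, M., Zhao, Y.: Mechanism design for facility location games with candidate locations. arXiv:2010.09640 (2020)
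10. Zhao, Q., Liu, W., Fang, Q., Nong, Q.: Constrained heterogeneous two-facility location games with max-variant cost. arXiv:2207.03026 (2022)

## A Missing Proofs

### A.1 Proof of Lemma 1

By symmetry, let $t'<t$. Some $i\in S\cap G$ has $x_i\ge t$, since otherwise the order statistic could not drop.

We have $d(Y,x)=|x-\mu|+r$, where $\mu$ and $r$ are the midpoint and half-length of the interval spanned by $Y$. Hence $g(x)=d(Y,x)-d(Y',x)$ equals $|x-\mu|-|x-\mu'|$ plus a constant, and is monotone.

The two rankings give $g(t')\ge0\ge g(t)$. These values are not both zero, because the tie order is fixed. So $g$ is nonincreasing, and $g(x_i)\le g(t)\le0$. ∎

### A.2 Proof of Lemma 2

Let $t=\mathrm{med}(G)$. Moving agent $i$ to $t$ changes her cost under any solution by at most $|x_i-t|$. Hence $c_i\le c_i(\mathbf z)+2|x_i-t|$. Sum over $G$ and use
$$\sum_{i\in G}|x_i-t|\le\sum_{i\in G}|x_i-y_j^*|\le c^*(G),$$
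where $F_j$ is the common facility. ∎

### A.3 Proof of Theorems 1 and 3

We use the construction of [10]. Let $A=\{-1,-1,1,1\}$ and place two agents at $-\varepsilon$ and $\varepsilon$, with $0<\varepsilon<1$. By symmetry, assume that the mechanism builds a facility at $1$.

The first agent pays $1+\varepsilon$ and would pay $1-\varepsilon$ under $(-1,-1)$. By strategyproofness, some facility is therefore at $1$ whatever she reports.

So the sum cost on the profile $(-1,\varepsilon)$ is at least $3-\varepsilon$, and the maximum cost on $(-2,\varepsilon)$ is at least $3$. In both cases the solution $(-1,-1)$ has value $1+\varepsilon$. Let $\varepsilon\to0$. ∎

### A.4 Proof of Theorems 2 and 4

Lemma 1 gives group strategyproofness, and Theorems 1 and 3 give the lower bounds.

For Mechanism 1, Lemma 2 with $G=N$ and $\mathbf z=\mathbf y^*$ gives $c(N)\le3\,OPT$.

For Mechanism 2, let $u$ be the leftmost agent. Then $|y_j-y_j^*|\le c_u+c_u^*\le2c_u^*$ for $j=1,2$. Hence $c_i\le c_i^*+2c_u^*\le3\,OPT$ for every $i$. ∎

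### A.5 Proof of Lemma 3

**Group strategyproofness.** A coalition that changes no step's choice changes no cost. Otherwise, consider the first step whose choice changes, say from $Y$ to $Y'$. Both are available at that step in both runs.

Apply Lemma 1 to the set from which that step's leader is drawn. It gives a member $i$ of the coalition with $d(Y,x_i)\le d(Y',x_i)$. In Step 1, these numbers are her old and new costs. In Step 2, they are her old and new distances to the second facility, and the first has not moved. So she does not gain.

**Cost bound.** Since $u$ makes a best choice for herself, $c_u\le c_u^*$. Thus each facility $F_j$ that she places satisfies
$$|y_j-y_j^*|\le c_u+c_u^*\le2c_u^*.$$

Suppose that Step 2 occurs, say for $F_2$. Starting from $\mathbf y^*$, move $F_1$ to the site $y_1$, *swapping* the two facilities if $F_2$ is there. The resulting solution $\mathbf z$ satisfies
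$$z_1=y_1,\qquad |z_2-y_2^*|\le|y_1-y_1^*|.\tag{1}$$
The site $z_2$ is free when $v$ chooses, and $|x_v-y_2^*|\le c_v^*$. Hence
$$|y_2-y_2^*|\le|y_2-x_v|+c_v^*\le|z_2-x_v|+c_v^*\le|z_2-y_2^*|+2c_v^*\le2c_u^*+2c_v^*.$$
Every wanted facility is therefore within $2\Lambda$ of its optimal site, which gives $c_i\le c_i^*+2\Lambda$. ∎

### A.6 Proof of Theorems 5 and 6

Apply Lemma 3, which gives group strategyproofness.

For the sum cost, $\Lambda\le OPT$ because the leaders are distinct. Agent $u$ loses nothing, so
$$c(N)\le OPT+2(n-1)\Lambda\le(2n-1)\,OPT.$$

For the maximum cost, $\Lambda\le2\,OPT$, so $c_i\le5\,OPT$ for every $i$. ∎

### A.7 Proof of Theorem 7

The branch depends only on public data, so we treat the two separately.

*Case 1: $n_{1,2}\le n_1$.* The mechanism is serial, so by Theorem 6 only the sum cost needs proof.

Let $s=\mathrm{med}(N_1)$ and $\delta=|y_1-y_1^*|$. Since $y_1$ is nearest to $s$, we have $\delta\le2|s-y_1^*|$. At least half of $N_1$ is at distance at least $|s-y_1^*|$ from $y_1^*$. Hence $n_1\delta\le4\,OPT$.

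Let $G=N_2\cup N_{1,2}$, and construct $\mathbf z$ as for (1). Passing from $\mathbf y^*$ to $\mathbf z$ raises each cost by at most $\delta$. Without a swap, the costs in $N_2$ do not change. With a swap, the costs in $N_{1,2}$ do not change. Each of these classes has at most $n_1$ agents, so
$$\sum_{i\in G}c_i(\mathbf z)\le c^*(G)+n_1\delta.$$

Lemma 2 applies to $N_1$ with comparison solution $\mathbf y^*$. If $G$ is nonempty, it also applies to $G$ with comparison solution $\mathbf z$, because $z_1=y_1$ and $y_2$ is a nearest free site to $\mathrm{med}(G)$. Therefore
$$c(N)\le3c^*(N_1)+3c^*(G)+n_1\delta\le7\,OPT.$$

*Case 2: $n_{1,2}>n_1$.* Let $G=N_1\cup N_{1,2}$ and $t=\mathrm{med}(G)$.

**Group strategyproofness.** To change the output, a coalition must move $t$ to some $t'\ne t$. Take the member $i\in G$ given by Lemma 1. Let $T$ and $T'$ be the sets of the top $|p_i|$ sites of $t$ and $t'$. Her old and new costs are $d(T,x_i)$ and $d(T',x_i)$.

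If $T=T'$, she does not gain. Otherwise pick $a'\in T'\setminus T$. Each $a\in T\setminus T'$ is ranked above $a'$ by $t$ and below it by $t'$, so $|a-x_i|\le|a'-x_i|$. Again she does not gain.

**Approximation ratio.** Let $R=d(\mathbf y^*,t)$, and choose $j$ with $|t-y_j^*|=R$. By construction, $|t-y_1|\le|t-y_1^*|$ and $d(\mathbf y,t)\le R$. So Lemma 2 applies to $G$ with $\mathbf z=\mathbf y^*$, and each facility is within $2R$ of its optimal site. This gives
$$c(G)\le3c^*(G),\qquad c_i\le c_i^*+2R\quad(i\in N).\tag{2}$$

Call an agent of $G$ *far* if her distance to $y_j^*$ is at least $R$. Since $t$ is a median, at least $|G|/2>n_1$ agents are far. So some far agent lies in $N_{1,2}$, and every such agent has $c_i^*\ge R$. For the maximum cost this gives $R\le OPT$, and (2) bounds the ratio by $3$.

For the sum cost, choose exactly $n_1$ far agents. Since $n_{1,2}>n_1$, the chosen agents in $N_1$ can be given distinct partners among the unchosen agents of $N_{1,2}$. A chosen $i\in N_1$ with partner $h$ satisfies
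$$R\le|x_i-y_j^*|\le|x_i-y_1^*|+|y_1^*-x_h|+|x_h-y_j^*|\le c_i^*+2c_h^*.$$
A chosen $i\in N_{1,2}$ satisfies $R\le c_i^*$. No agent occurs in two of these $n_1$ inequalities, so adding them gives $n_1R\le2\,OPT$. By (2) and $n_2\le n_1$,
$$c(N)\le3c^*(G)+c^*(N_2)+2n_2R\le7\,OPT.\qquad∎$$
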